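# Navigating nets without deleted points: Proximity search in logarithmic worst-case time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic data structure for proximity search in a changing set $S$ of $n$ points from a general metric space. An insertion or deletion takes worst-case time $2^{O(\dim(S))}\log n$, where $\dim(S)$ is the doubling dimension of the *current* set. A $(1+\epsilon)$-approximate nearest neighbor query takes an additional $(2/\epsilon)^{O(\dim(S))}$. Once a point has been deleted, it is never accessed again.

The navigating nets of Krauthgamer and Lee [KL04] also discard deleted points, but their running time depends on the aspect ratio of $S$. Cole and Gottlieb [CG06] removed that dependence, but they continue to measure distances to deleted points, and these points count toward the dimension. We remove both limitations at once.

## 1 Introduction

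In nearest-neighbor search (NNS), we store a set $S$ of $n$ points from a metric space $(M,d)$ and are asked for the point of $S$ closest to a query $q\in M$. In the $(1+\epsilon)$-NNS problem, any point of $S$ within distance $(1+\epsilon)\,d(q,S)$ of $q$ will do. We study the dynamic version, in which points enter and leave $S$ and the metric is available only through a distance oracle.

In this setting it matters what becomes of a deleted point. The latency to a machine that has left a network cannot be measured, and an erased record cannot be compared with a new one. Even when old points remain accessible, together they may form a much more complicated metric than $S$ does at any one time. The known structures with logarithmic update time nevertheless keep deleted points as landmarks for the search. We show that this is unnecessary.

**1.1 Dimension and model.** Write $B(q,t)=\{x\in S: d(q,x)\le t\}$. The *doubling dimension* $\dim(S)$ is the least $\rho\ge1$ such that $2^\rho$ balls of half the radius suffice to cover any ball of $S$. The *aspect ratio* $\Delta$ is the largest interpoint distance in $S$ divided by the smallest. Logarithms are to base 2, and $\log n$ in a time bound is taken to be at least 1.

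We work on a word RAM with words of $\Omega(\log n)$ bits. Evaluating a distance takes unit time. So do arithmetic and comparisons on distances, and the maps $x\mapsto\lfloor\log x\rfloor$ and $i\mapsto 2^i$ that round a distance to a scale. During an update, $S$ denotes the larger of the sets before and after it.

**1.2 Our results.**

**Theorem 1.1.** *There is a deterministic data structure of $2^{O(\dim(S))}n$ words that supports the following operations in the stated worst-case times.*

1. *A $(1+\epsilon)$-NNS query, for any $0<\epsilon\le 1$, in time $2^{O(\dim(S))}\log n+(2/\epsilon)^{O(\dim(S))}$.*
2. *A range query, reporting $B(q,t)$, in time $2^{O(\dim(S))}\log n+O(|B(q,5t)|)$.*
3. *An insertion or a deletion, in time $2^{O(\dim(S))}\log n$.*

*An operation evaluates distances only among its own argument and the current points of $S$.*

The structure does not need to know the dimension, which may rise and fall over time. The term $2^{O(\dim(S))}\log n$ in the query time matches the lower bound of [KL04, Lemma 3.2], up to the constant in the exponent.

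**1.3 Related work.** Krauthgamer and Lee [KL04] introduced navigating nets, and Gao, Guibas and Nguyen [GGN04] independently gave a similar dynamic hierarchy. Both use only current points, and both pay a factor $\log\Delta$. Lemma 1.1 below gives $\log n=O(\dim(S)\log 2\Delta)$, whereas $\Delta$ is not bounded by any function of $n$.

Har-Peled and Mendel [HM06] replaced $\log\Delta$ by $\log n$ for static sets. Later static results include space-time tradeoffs [AMVX08] and a graph-based search [GHSV26].

The closest result to ours is the dynamic structure of Cole and Gottlieb [CG06]. It marks a deleted point and leaves it in the hierarchy until the next rebuilding (see also [BGK+11, Section 2]). Its bounds therefore involve the set $S^+$ of current and retained points, and it needs distances to all of them. The same assumption underlies the dynamic spanners of Gottlieb and Roditty [GR08], as noted in [BCF26]. La and Le [LL24] state it explicitly for their dynamic locality-sensitive orderings.

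| | Space | $(1+\epsilon)$-NNS | Insert/Delete | Accesses deleted points |
|---|---|---|---|---|
| [KL04] | $O(n)$ | $O(\log\Delta)+\epsilon^{-O(1)}$ | $O(\log\Delta\log\log\Delta)$ | no |
| [HM06] | $O(n)$ | $O(\log n)+\epsilon^{-O(1)}$ | – | – |
| [CG06]* | $O(n)$ | $O(\log n)+\epsilon^{-O(1)}$ | $O(\log n)$ | yes |
| This paper | $O(n)$ | $O(\log n)+\epsilon^{-O(1)}$ | $O(\log n)$ | no |

\* Requires $\dim(S^+)=O(1)$.

Table 1: NNS schemes for $\dim(S)=O(1)$.

The two dimensions can be far apart. Start with the points $1,\dots,n$ on the line. Take $n$ further points, each at distance $n$ from everything else, and insert and delete them one at a time. Then $\dim(S)=O(1)$ throughout. A structure that retains $\Omega(n)$ deleted points has $\dim(S^+)=\Omega(\log n)$, so its time guarantee becomes polynomial in $n$. Ours stays $O(\log n)$.

When deleted points are accessible and do not raise the dimension, our time bounds equal those of [CG06]. Their space bound has one advantage that we do not obtain: its constant is independent of the dimension. Ours depends on the dimension as in [KL04].

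**1.4 Techniques.** A point can belong to the nets at $\Omega(n)$ nontrivial scales, so removing it from a single hierarchy is expensive. Substituting a nearby point is cheap, but repeated substitutions let the net points drift.

We instead cut the scales into overlapping *bands* of $O(\log n)$ scales each. Every band has its own exact hierarchy of nets, built on representatives of the clusters in a very coarse hierarchical partition. The partition is so coarse that an insertion merges clusters at only one level, and a deletion needs no geometric repair. Each point is a representative in only $O(1)$ bands.

A query may pass through $\log n$ bands, so it cannot spend $\log n$ steps in each. We weight the representatives and make the cost of a band logarithmic in a ratio of weights. These costs telescope. The weights are estimates, and a scheduling argument keeps them accurate with few changes per update.

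Several ingredients are borrowed. The local net updates follow [KL04, GGN04]. Using a coarse hierarchy to isolate $O(\log n)$ relevant scales comes from [Har01, HM06]. Path decompositions of net hierarchies appear in [CG06], and solid paths stored in biased trees are from [ST83]. Keeping weights balanced with a constant number of repairs per update is in the spirit of [AT07].

We use three known results. The dimension enters only through the first.

**Lemma 1.1.** ([KL04, Lemma 1.2]) *A subset of $S$ with interpoint distances at least $r$ and diameter at most $\alpha r$, where $\alpha\ge2$, has $\alpha^{O(\dim(S))}$ points.*

**Lemma 1.2.** (Globally biased trees [BST85]) *A list of items with positive integer weights of total $W$ can be stored at the leaves of a bounded-degree tree of linear size, with an item of weight $g$ at depth $O(1+\log(W/g))$. Splitting, concatenation, insertion, deletion and reweighting take $O(1+\log W)$ worst-case time.*

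We call this a *biased list*. As in [ST83], its tree nodes can carry sums and extrema of values attached to the items.

**Lemma 1.3.** ([PT14]) *With $b$-bit words, a set of $b^{O(1)}$ integer keys can be maintained deterministically in linear space, with constant time for insertion, deletion and predecessor search.*

## 2 Weighted nets

This section describes a single band. We define it in Section 2.1, bound its size and update time in Section 2.2, and give the weighted search in Section 2.3.

**2.1 The data structure.** Let $R\subseteq S$ have interpoint distances greater than $\tau$, and let each $y\in R$ have a positive weight $\omega(y)$. The *scales* are $\tau,2\tau,\dots,T=2^H\tau$, where $H$ is at most a constant times the word length.

We maintain nets $R=Y_\tau\supseteq Y_{2\tau}\supseteq\dots\supseteq Y_T$. Distinct points of $Y_r$ are more than $r$ apart. For $r<T$, each $y\in Y_r$ has a *parent* in $Y_{2r}$ within distance $2r$, which is $y$ itself if $y\in Y_{2r}$.

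The pairs $(y,r)$ with $y\in Y_r$ are the nodes of a forest, whose leaves we identify with $R$. Distances to the node $(y,r)$ are measured to $y$. Every leaf below it is within $2r$ of it. Its *neighbors* are the other nodes of scale $r$ within distance $16r$. By Lemma 1.1, a node has $2^{O(\dim(S))}$ children and neighbors.

The weight of a node is the total weight of its leaves. One child of maximum weight is *heavy*, and the other children are *light*. Following heavy children from $v$ leads along a *heavy path* to a leaf $h(v)$. Let $\ell(y)$ be the number of light nodes on the way from the leaf $y$ to its root.

**Implementation.** We store a node only if it is a leaf or a root, has at least two children, or has a neighbor. A stored node $v$ records the points of its parent, children and neighbors. It also has four *subtree fields*:

- its weight;
- the leaf $h(v)$;
- a leaf of maximum weight below it;
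- its highest descendant, possibly itself, that is a leaf or has at least two children.

Each $y\in R$ has two dictionaries from Lemma 1.3, keyed by the index of the scale. One holds the stored nodes $(y,r)$. The other holds the stored nodes $v$ with $h(v)=y$.

An unstored node $(y,r)$ has the single child $(y,r/2)$. Its parent is $(y,2r)$, since any other parent would give it a neighbor. Its subtree fields are those of the first stored node below it. Thus a predecessor search gives constant-time access to any node, and to the node of a given scale on a heavy path. The top of a heavy path is a root or has a sibling, which is a neighbor. It is therefore stored and can also be found in constant time.

**2.2 Space and updates.**

**Lemma 2.1.** *A band occupies $2^{O(\dim(S))}|R|$ words.*

*Proof.* We use the charging argument of [KL04]. There are at most $2|R|$ leaves and roots. For any other stored node $(y,r)$, there is a point $z\ne y$ of $Y_{r/2}$ with $d(y,z)\le16r$. For at least one of $y,z$, the largest scale at which it is a net point lies in $[r/2,16r)$. Charge the node to that point. A point is charged at five scales at most, and by Lemma 1.1 it is charged $2^{O(\dim(S))}$ times at each. $\square$

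**Lemma 2.2.** *Given the roots within distance $18T$ of a point $y$, we can insert or delete $y$ in time $2^{O(\dim(S))}H$. This creates $2^{O(\dim(S))}$ roots.*

*Proof.* Let $U_r$ be the set of nodes of scale $r$ within $18r$ of $y$. Their parents lie in $U_{2r}$, so we can compute all these sets from the top down. Each has size $2^{O(\dim(S))}$.

To insert $y$, add it to $Y_\tau$. To delete $y$, remove it from every net. In both cases, process $r=\tau,\dots,T/2$ in order. Each point of $Y_r$ without a parent takes a parent in $Y_{2r}$ within distance $2r$ if there is one, and is otherwise added to $Y_{2r}$.

A point without a parent was either a child of $(y,2r)$ or has just been added to $Y_r$. By induction it lies within $2r$ of $y$. Hence every node created or removed at scale $r$ is within $r$ of $y$. Every node of scale $r$ whose children change is within $2r$ of $y$, and this property passes to ancestors at their own scales.

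So only the nodes within $2r$ of $y$ need new subtree fields, which we compute from the bottom up. Neighbor lists change only within $17r$ of $y$. All parent searches and all changes to records and dictionaries are thus confined to the sets $U_r$ and the new nodes. $\square$

**2.3 Weighted search.**

**Lemma 2.3.** *Given $q\in M$, a scale $\sigma<T$ and a leaf $z$ with $d(q,z)\le3T$, a search of the band ends in one of two ways.*

- *It **stalls**, returning $y\in R$ and a scale $r\ge2\sigma$ with $d(q,y)\le5r$ and $d(q,R)>3r/2$.*
- *It **succeeds**. Then $d(q,R)\le5\sigma$, and it returns $y\in R$ such that $d(q,y)\le10\sigma$ and $\omega(y)\ge\omega(b)$ for every $b\in R$ with $d(q,b)\le6\sigma$.*

*The search takes time $2^{O(\dim(S))}H$. If it succeeds, its time is also at most $2^{O(\dim(S))}(1+\ell(z)+\ell(b))$ for every such $b$.*

*Proof.* Call a node of scale $r$ *active* if it is within $5r$ of $q$. The parent of an active node is active, and distinct active nodes of one scale are neighbors. From one active node we can therefore list all active nodes at its scale and at the next lower scale.

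Climb from $z$ to its root, one heavy path at a time, in time $O(1+\ell(z))$. The root is active. While the current scale $r$ exceeds $\sigma$, perform the following round.

1. For each active node $v$ of scale $r$, let $s(v)$ be the least $s\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $d(q,h(v))\le3s$.
2. Take $v$ with the smallest $s(v)$. If $s(v)<r$, jump to scale $s(v)$ on its heavy path. The node reached is within $3s(v)+2s(v)$ of $q$, so it is active.
3. Descend three more scales, one at a time, stopping early on reaching $\sigma$.

Suppose a descent from a scale $r$ finds no active node. Then every leaf is farther than $5r/2-r$ from $q$. The search stalls and returns any active point of scale $r$.

If we reach an active node of scale $\sigma$, the search succeeds. This node and its neighbors include all nodes of scale $\sigma$ within $8\sigma$ of $q$. Return a leaf of maximum weight below the latter nodes. Their leaves all lie within $10\sigma$ of $q$ and include every $b$ in the statement.

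There are at most $H$ rounds, each of cost $2^{O(\dim(S))}$. For the second bound, consider consecutive rounds starting at scales $r>r'\ge2\sigma$. Let $v,v'$ be the ancestors of $b$ at these scales. The node $v$ is active, since $6\sigma+2r\le5r$. Hence $r'\le s(v)/8$, and the minimality of $s(v)$ gives
$$d(q,h(v))>\tfrac32 s(v)\ge12r'.$$
Every leaf below $v'$ is within $6\sigma+4r'\le7r'$ of $q$. So $v'$ is not on the heavy path of $v$, and the first of the two rounds has passed a light ancestor of $b$. There are therefore at most $1+\ell(b)$ rounds. $\square$

## 3 Navigating between bands

We describe the full structure in Section 3.1 and bound its size in Section 3.2. Queries are treated in Sections 3.3 and 3.4, and updates in Section 3.5.

Until Section 3.6, we assume that the structure starts empty and receives at most $N$ insertions, where $N\ge32$ is a known power of 2. Operations on an empty set are trivial. Put
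$$\Lambda=32N,\qquad \tau_m=\Lambda^m\quad(m\in\mathbb Z).$$

**3.1 The data structure.** For every *level* $m\in\mathbb Z$ we maintain a partition of $S$ into *$m$-blocks*. After $\nu$ insertions, the following hold.

- **(B1)** Points in different $m$-blocks are more than $(2-\nu/N)\tau_m$ apart.
- **(B2)** Points in the same $m$-block are joined by a chain of inserted points, with steps of length at most $9\tau_m$.

The chains may pass through deleted points and serve only the analysis. A chain needs fewer than $N$ steps, so
$$d(x,y)\le\tau_m\ \Longrightarrow\ x,y\text{ share an }m\text{-block}\ \Longrightarrow\ d(x,y)\le\tau_{m+1}.\tag{3.1}$$

In particular, the partitions are nested. The distinct sets that occur as blocks form the *block tree*. Its leaves are the points of $S$, and each internal node has at least two children. A node $v$ is an $m$-block for an interval of levels $\mathrm{lo}(v)\le m\le\mathrm{hi}(v)$. Leaves have $\mathrm{lo}=-\infty$, and the root has $\mathrm{hi}=\infty$.

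**Masses and paths.** Each node $v$ holds some number of *tokens*, and each leaf holds one. The *mass* $w(v)$ is the number of tokens in the subtree of $v$. Tokens are created only by insertions, one at a time, so $1\le w(v)\le N$.

Each internal node has one *solid* child, and its other children are *dashed*. The edges to solid children divide the tree into *paths*. Each path runs from its *head*, which is dashed or is the root, down to a leaf. Every dashed node $v$ has an integer *estimate* $\tilde w(v)$ satisfying

- **(E1)** $\tilde w(v)\le w(v)<4\tilde w(v)$;
- **(E2)** $w(\mathrm{parent}(v))\ge w(v)+\tilde w(v)$.

Thus $w(\mathrm{parent}(v))\ge\frac54w(v)$, and every node has $O(\log N)$ dashed ancestors.

**Implementation.** The dashed children of a node $u$ form a biased list, weighted by their estimates. The *load* of $u$ is the total weight of this list, or 1 if the list is empty. Each path also forms a biased list, ordered by level and weighted by loads. Its total weight is at most the mass of its head.

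The root of a list is linked to its owner, which is $u$ or the head of the path. A node and its solid child point to each other, and a head points to the leaf of its path. The lists also carry sums of token counts. In the list of $u$, a child contributes its mass. In a path, a node contributes its own tokens and the masses of its dashed children. The mass of any node is then a partial sum along its path.

From a dashed node $v$, we reach the head $v'$ of its parent's path by climbing two biased lists. By Lemma 1.2 and (E1), this takes time
$$O\bigl(1+\log(w(v')/w(v))\bigr).\tag{3.2}$$
These costs telescope, so we can walk from any node to the root, visiting all its dashed ancestors, in time $O(\log N)$. Within that time we can also find a parent, compute a mass, add a token, or find the $m$-block of a given point.

**The bands.** The *representative* $\mathrm{rep}(A)$ of a leaf $A$ is its point. For an internal node $A$, it is the leaf of the path headed by the first dashed child in the list of $A$. In both cases it is a current point of $A$.

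*Band $m$* is the structure of Section 2 with $\tau=\tau_m$ and $T=\tau_{m+4}$, so $H=O(\log N)$. It has the *entry* $\mathrm{rep}(A)$ for each $m$-block $A$ with $\mathrm{hi}(A)<m+5$. By (3.1), the entries are more than $\tau_m$ apart. A node and its entries point to each other, and empty bands are not stored.

Let $v$ be the head of the path containing $A$. We call $A$ and its entry *dominant* in band $m$ if $\mathrm{hi}(v)\ge m+5$. A dominant entry has weight $6N$. Any other entry has weight $\tilde w(v)$.

**Lemma 3.1.** *Let $D$ be an $(m+5)$-block that is not an $m$-block. Every $m$-block in $D$ has an entry in band $m$, and at most one of these entries is dominant. Such an entry $y$ has $\ell(y)=0$ if it is dominant, and $\ell(y)\le1+\log(5w(D)/\omega(y))$ otherwise.*

*Proof.* An $m$-block $A\subset D$ differs from $D$, so $\mathrm{hi}(A)<m+5$. It is dominant exactly when it lies on the path of $D$, and that path has only one $m$-block.

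The paths of the other $m$-blocks have distinct heads below $D$, with $\mathrm{hi}\in[m,m+4]$. Heads with the same value of $\mathrm{hi}$ are disjoint. The nondominant entries in $D$ therefore have total weight at most $5w(D)<6N$.

Two leaves in one tree of the band are at most $4\tau_{m+4}$ apart. So all leaves in the tree of $y$ lie in $D$. A dominant leaf outweighs all the others together, and no node containing it is light. For a nondominant $y$, the light nodes containing it consequently have weights in $[\omega(y),5w(D)]$. These weights at least double from one light node to the next. $\square$

**3.2 Space requirement.**

**Theorem 3.1.** *The structure occupies $2^{O(\dim(S))}n$ words.*

*Proof.* The block tree and its lists have size $O(n)$. A node $A$ has entries only in the five bands $m\in[\mathrm{hi}(A)-4,\mathrm{hi}(A)]$. Sum the bound of Lemma 2.1 over the bands. $\square$

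**3.3 Approximate nearest neighbor query.**

**Theorem 3.2.** *For $0<\epsilon\le1$, a $(1+\epsilon)$-NNS query takes time $2^{O(\dim(S))}\log N+(2/\epsilon)^{O(\dim(S))}$.*

We first find a 4-approximate nearest neighbor with Procedure Locate. Lemma 3.2 proves it correct, Lemma 3.3 bounds its time, and Lemma 3.4 is used to refine its answer.

**The algorithm.** The procedure is given in Figure 1. One pass through lines 2–5 is a *phase*. A path is specified by its head.

> **Procedure Locate** (Input: $q\in M$).
> 1. Let $P$ be the path containing the root.
> 2. Let $x$ be the leaf of $P$. If $d(q,x)=0$, return $x$. Otherwise choose $m$ with $\tau_{m+3}<d(q,x)\le\tau_{m+4}$.
> 3. Find the $m$-block $A$ on $P$. If it has no entry in band $m$, return $x$.
> 4. Search band $m$ from $\mathrm{rep}(A)$ with $\sigma=\tau_{m+2}$. If the search stalls, return its point.
> 5. Let $C$ be the $m$-block whose entry was returned. Set $P$ to the path containing $C$, and go to line 2.

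Figure 1: Finding a 4-approximate nearest neighbor.

**The analysis.** Fix a nearest neighbor $a$ of $q$. In any phase, $d(x,a)\le2\tau_{m+4}$, so $x$ and $a$ lie in the same $(m+5)$-block $D$.

If line 4 is reached, then $d(q,\mathrm{rep}(A))\le\tau_{m+4}+\tau_{m+1}$, so Lemma 2.3 applies. Also $A\ne D$. By Lemma 3.1, the $m$-block of $a$ has an entry $b$, and $d(a,b)\le\tau_{m+1}$.

**Lemma 3.2.** *Any point returned by Locate is within $4\,d(q,S)$ of $q$. If the search in line 4 succeeds, then*
$$d(q,b)\le6\sigma,\qquad a\notin A,\qquad C\ne A,\qquad C\subset D,$$
*and the next phase, if it chooses a level, chooses a smaller one.*

*Proof.* If line 3 returns, then $A=D$. Thus $d(x,a)\le\tau_{m+1}\le d(q,x)/2$, which gives $d(q,x)\le2d(q,a)$. If the search stalls at scale $r$, then $d(q,a)>3r/2-\tau_{m+1}\ge5r/4$, and the returned point is within $5r$ of $q$.

If the search succeeds, then $d(q,a)\le5\sigma$, so $d(q,b)\le6\sigma$. Every point of $C$ is within $11\sigma<\tau_{m+3}$ of $q$. This shows that $C\subset D$ and that the level decreases. Every point of $A$ is farther than $\tau_{m+3}-\tau_{m+1}>11\sigma$ from $q$, which gives the remaining assertions. $\square$

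**Lemma 3.3.** *Locate can be implemented in time $2^{O(\dim(S))}\log N$.*

*Proof.* Let $Q_j$ be the path containing the $j$-block of $a$, and let $u_j$ be the mass of its head. The sequence $u_j$ is nondecreasing and lies in $[1,N]$.

Any single phase takes time $2^{O(\dim(S))}\log N$. Consider a phase that is neither the first nor the last, and use primes for the preceding phase. Then $m'>m$ and $C'$ lies on $P$. By Lemma 2.3, the entry of $C'$ weighs at least as much as $b'$ in band $m'$. Note also that if $m'\ge m+5$, then $P$ contains $D$, so $P=Q_{m+5}$.

*The number of phases.* We claim that $Q_m\ne Q_{m+9}$. Suppose instead that $Q_m=\dots=Q_{m+9}=Q$. If $m'\ge m+5$, then $P=Q$. If $m'\le m+4$, then $b'$ is dominant in band $m'$, and hence so is $C'$. Since $C'\subset D'$, Lemma 3.1 shows that $C'$ is the $m'$-block of $a$, and again $P=Q$. In both cases $a\in A$, contradicting Lemma 3.2.

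The sequence $Q_j$ changes $O(\log N)$ times, and the phases have distinct levels. So there are $O(\log N)$ phases.

We now show that this phase costs $2^{O(\dim(S))}\lambda_m$, where
$$\lambda_m=1+\log(u_{m+5}/u_m).$$
This will complete the proof, since $\sum_m\log(u_{m+5}/u_m)\le5\log N$.

*Line 3.* If $m'\le m+5$, we reach $A$ in at most five steps down from $C'$. Otherwise $P=Q_{m+5}$. We interleave five searches in the list of $P$, for the levels $m+1,\dots,m+5$. When the first one finishes, at most five steps down lead to $A$.

Let $U$ be the lowest node of $P$ containing $a$. As $a\in D\setminus A$, we have $m+1\le\mathrm{lo}(U)\le m+5$, so one of the searches ends at $U$. The child of $U$ containing $a$ is dashed and contains the $m$-block of $a$. Its mass is therefore at least $u_m$, and the load of $U$ is at least $u_m/4$. The list has total weight at most $u_{m+5}$, so this search takes time $O(\lambda_m)$.

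*Line 4.* We have $w(D)\le u_{m+5}$ and $\omega(b)\ge u_m/4$, so $\ell(b)=O(\lambda_m)$ by Lemma 3.1. If $A$ is dominant, then $\ell(\mathrm{rep}(A))=0$.

Otherwise the head $v$ of $P$ has $\mathrm{hi}(v)<m+5<m'+5$. Then $A$ has weight $\tilde w(v)$ in band $m$, and $C'$ has the same weight in band $m'$. Comparing $C'$ with $b'$ gives
$$\tilde w(v)\ge u_{m'}/4\ge u_m/4.\tag{3.3}$$
So $\ell(\mathrm{rep}(A))=O(\lambda_m)$ in this case too. Lemma 2.3 gives the desired cost.

*Line 5.* If $C$ is not dominant, the head of its path is at most four steps above it. If $C$ is dominant, its path is $Q_{m+5}$. In that case $A\ne C$ is not dominant, so (3.3) holds. Starting from $v$, we move from head to head until we reach one with $\mathrm{hi}\ge m+5$, which is the head of $Q_{m+5}$. There are at most five moves, and by (3.2) and (3.3) they cost $O(\lambda_m)$. $\square$

The next procedure is used for updates as well as queries.

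**Lemma 3.4.** *Given $q\in M$, $t>0$ and $1/N\le\epsilon\le1$, a procedure $\mathrm{Cover}(q,t,\epsilon)$ finds a set $Z\subseteq B(q,(1+\epsilon)t)$ of size $(2/\epsilon)^{O(\dim(S))}$ such that every point of $B(q,t)$ is within $\epsilon t$ of $Z$. It takes time $2^{O(\dim(S))}\log N+(2/\epsilon)^{O(\dim(S))}$.*

*Proof.* Let $x=\mathrm{Locate}(q)$. If $d(q,x)>4t$, then $B(q,t)$ is empty and we return $\emptyset$. Otherwise choose $m$ with $\tau_{m+3}<4t\le\tau_{m+4}=T$. Then $\tau_{m+2}<4t/\Lambda\le\epsilon t/8$, and $B(q,t)$ lies in the $(m+5)$-block of $x$.

Find the $m$-block $A$ of $x$. If it has no entry in band $m$, then $B(q,t)\subseteq A$, and we take $Z=\{x\}$.

Otherwise we descend band $m$, keeping at scale $r$ the nodes within $t+3r$ of $q$. Parents of kept nodes are kept. The root above $\mathrm{rep}(A)$ and all kept roots lie within $4T$ of $q$, so the neighbor list of that root lets us start the descent. Stop at the scale with $\epsilon t/6<r\le\epsilon t/3$, and let $Z$ consist of the points of the kept nodes.

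By Lemma 3.1, the $m$-block of any $p\in B(q,t)$ has an entry. The ancestor of this entry at the final scale is within $\tau_{m+1}+2r\le3r\le\epsilon t$ of $p$, and so it is kept.

By Lemma 1.1, we keep $2^{O(\dim(S))}$ nodes at each scale $r\ge t$, and $(2/\epsilon)^{O(\dim(S))}$ nodes at each of the $O(\log(2/\epsilon))$ remaining scales. Finally, in either case, we discard the points of $Z$ outside $B(q,(1+\epsilon)t)$, since they cover no point of $B(q,t)$. $\square$

*Proof of Theorem 3.2.* If $\epsilon<4/N$, scan all of $S$ in time $O(N)=O(1/\epsilon)$. Otherwise let $x=\mathrm{Locate}(q)$ and $t=d(q,x)\le4d(q,S)$. If $t=0$, return $x$. If not, return the point of $\mathrm{Cover}(q,t,\epsilon/4)$ closest to $q$. Its distance is at most $d(q,S)+\epsilon t/4\le(1+\epsilon)d(q,S)$. $\square$

**3.4 Range queries and exact nearest neighbor.**

**Theorem 3.3.** *The set $B(q,t)$ can be reported in time $2^{O(\dim(S))}\log N+O(|B(q,5t)|)$.*

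*Proof.* For $t=0$, use Locate. Otherwise run the procedure of Lemma 3.4 with $\epsilon=1$. List the entries below the final kept nodes, and then the points of their blocks. If $A$ has no entry, list $A$ instead. The listed points include $B(q,t)$ and lie in $B(q,5t)$. The last subtree field lets us skip chains of single children, so the listing takes linear time. We test each listed point. $\square$

Taking $t=d(q,\mathrm{Locate}(q))$ gives an exact nearest neighbor in time $2^{O(\dim(S))}\log N+O(|B(q,20\,d(q,S))|)$.

**3.5 Inserting and deleting a point.**

**Theorem 3.4.** *An insertion or deletion takes worst-case time $2^{O(\dim(S))}\log N$.*

We update the partitions, then the paths and estimates, and finally the bands.

**Updating the partitions.** To insert $p\notin S$, let $x=\mathrm{Locate}(p)$, and let $m$ be the least level with $d(p,x)\le8\tau_m$. Let $X_1,\dots,X_k$ be the $m$-blocks that meet $\mathrm{Cover}(p,8\tau_m,1/8)$. Then $k=2^{O(\dim(S))}$, and each $X_i$ has a point within $9\tau_m$ of $p$. By (3.1), the $X_i$ include every $m$-block meeting $B(p,8\tau_m)$, and in particular that of $x$.

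- At levels $j<m$, make $\{p\}$ a new block. Here $d(p,S\setminus\{p\})\ge d(p,x)/4>2\tau_j$.
- At level $m$, merge $X_1,\dots,X_k$ and $p$ into one block $X$. All other blocks are farther than $8\tau_m$ from $p$.
- At levels $j>m$, add $p$ to the block of $x$. Distances between blocks drop by at most $d(p,x)\le8\tau_j/\Lambda\le\tau_j/N$.

Since $\nu$ increases by one, (B1) and (B2) are preserved.

In the block tree, $X$ takes the place of the $X_i$. Its children are the new leaf $p$, each $X_i$ with $\mathrm{lo}(X_i)<m$, and the children of each $X_i$ with $\mathrm{lo}(X_i)=m$. An $X_i$ of the latter kind is *absorbed* and gives its tokens to $X$. If $k\ge2$, the $X_i$ lie in one $(m+1)$-block by (3.1), so they are siblings. Let $U$ be their parent, if there is one. Higher levels need no explicit change.

To delete $p$, find its leaf with Locate and remove it. This preserves (B1) and (B2). Give its token to its parent $U$, and put $k=1$.

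In either operation, $U$ may be left with one child. That child then replaces $U$, and the tokens of $U$ go to the parent of $U$, or are discarded if $U$ was the root. Every surviving node keeps its mass, except that the ancestors of an inserted point gain one.

**Updating the paths and estimates.** For a dashed node $v$, define $\mathrm{Reset}(v)$ as follows. If $w(v)\le w(\mathrm{parent}(v))/2$, set $\tilde w(v)=w(v)$. Otherwise make $v$ solid, make the former solid child dashed, and set that child's estimate to its mass. In both cases the node receiving an estimate has at most half its parent's mass, so it satisfies (E1) and (E2).

The *involved* nodes are the leaf $p$, the $X_i$, $X$, $U$, and the child replacing $U$, whichever of these exist. A dashed node is *due* if $w(v)\ge2\tilde w(v)$. We carry out the update in five steps.

1. Cut every solid edge incident to an involved node. Its lower end becomes dashed, with its mass as a provisional estimate.
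2. Make the changes to the tree described above, concatenating the child lists of absorbed nodes. New nodes also get their masses as provisional estimates. For an insertion, add the new token to the sums on the way to the root.
3. At each internal node without a solid child, make an arbitrary child solid.
4. Reset every dashed node that is involved or was made dashed in step 1.
5. For an insertion, repeat twelve times: reset the lowest due ancestor of $p$, if there is one.

These steps use $O(k)$ list operations and walks. At any moment only $O(k)$ nodes await step 4, and each adds $O(\log N)$ to the cost of a walk. The total time is $O(k^2\log N)$.

**Lemma 3.5.** *Conditions (E1) and (E2) hold after every update.*

*Proof.* Consider a dashed node that keeps its estimate. Its mass does not decrease, and it increases only together with its parent's mass. Its parent changes only by being absorbed into $X$, whose mass is larger. So (E2) and the first inequality of (E1) persist.

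Suppose the second inequality fails for the first time at a node $v$, with estimate $g$ and mass $4g$. Consider the period from the end of the update that brought $w(v)$ to $2g$ until this failure. Throughout it, $v$ is dashed and due and is never reset. The period contains $2g$ insertions below $v$. Define
$$\Phi=\sum_u\Bigl(1-\frac{\tilde w(u)}{w(u)}\Bigr)\ge0,$$
where $u$ ranges over the dashed proper descendants of $v$. There are fewer such descendants than leaves below $v$, so initially $\Phi<2g$.

A node that receives a new estimate in an update contributes zero afterwards. Thus $\Phi$ can increase only through an insertion below $v$, at dashed ancestors of the new point that keep their estimates. The term of such an ancestor rises by at most the reciprocal of its new mass. Just after the token is added, these nodes satisfy (E2) and $w\le4\tilde w$, so their masses grow by factors of at least $5/4$ going up. The total increase is at most $\sum_{i\ge0}(4/5)^i=5$.

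In each of these insertions, $v$ is due but is not chosen in step 5. Hence all twelve resets are applied to due proper descendants of $v$, and each lowers $\Phi$ by at least $1/2$. So each of the $2g$ insertions lowers $\Phi$ by at least one. This makes $\Phi$ negative, a contradiction. $\square$

**Lemma 3.6.** *An update adds, removes or changes $O(k)$ band entries. They can be listed in time $O(k^2\log N)$.*

*Proof.* A node has at most five entries, so it suffices to list $O(k)$ nodes whose entries may change. The existence of an entry depends on the level interval of its node, and this changes only for involved nodes.

The representative of $A$ changes only if the child list of $A$ changes, or if the path headed by its first dashed child acquires a different leaf. Step 2 changes $O(k)$ lists. Switching an edge between solid and dashed changes one list, and it changes the leaf of the path above the edge. A walk finds the parent of that path's head. There are $O(k)$ switches.

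For the weights, consider switching the edge above a node $v$, or changing its estimate. This can affect only entries of $v$ and of nodes below it on its path. A node $A$ five or more steps below $v$ has $\mathrm{hi}(v)\ge\mathrm{hi}(A)+5$. Its entries are dominant both before and after, so at most five nodes are affected. Finally, a node's level interval changes only when it has no incident solid edge, so this affects its own entries alone. $\square$

*Proof of Theorem 3.4.* It remains to update the bands. Treat a changed entry as a deletion followed by an insertion. For each point $y$ to be inserted into or deleted from a band $j$, Lemma 2.2 requires the roots within $18T$ of $y$, where $T=\tau_{j+4}$.

We look for these roots in the structure as it was before the update, when the tree and the bands agree. To do so, log the memory writes of steps 1–5 and undo them once the changed entries are known. Redo them after the roots have been found.

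Compute $Z=\mathrm{Cover}(y,18T,1/18)$. For each $z\in Z$ whose $j$-block has an entry, collect the root above that entry and its neighbors. We claim that this finds every required root $y'$. Some $z\in Z$ is within $T$ of $y'$, so $z$ and $y'$ share a $(j+5)$-block. By Lemma 3.1, the $j$-block of $z$ has an entry. The root above that entry is within $T+\tau_{j+1}+2T\le4T$ of $y'$, so it is $y'$ or a neighbor of $y'$.

Now perform all band deletions, and then all band insertions. Each band always holds a subset of its old points or a subset of its new points, so its separation requirement holds. For each operation, we take the required roots from the surviving collected roots and the $k\cdot2^{O(\dim(S))}$ roots created earlier in this update.

There are $O(k)$ calls to Cover and to Lemma 2.2. Since $k=2^{O(\dim(S))}$, the theorem follows. $\square$

**3.6 Removing the bound on insertions.** We finish with background rebuilding [Ove83], arranged so that no copy retains a deleted point.

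*Proof of Theorem 1.1.* Divide time into periods. A period that starts with $n_0$ points lasts $\lfloor n_0/4\rfloor+1$ updates. At its start, create an empty structure whose parameter $N$ is the least power of 2 that is at least $2n_0+32$. This structure lives for three periods.

1. In the first, it receives every update, ignoring deletions of points it does not hold. With each update we also copy into it up to four of the $n_0$ original points that are still present and not yet copied. At the end it holds exactly $S$.
2. In the second, it receives every update and answers the queries.
3. In the third, it receives only deletions. With each update we delete up to four additional points from it, so it ends empty.

It receives at most $n_0+(n_0/4+1)+(5n_0/16+5/4)\le N$ insertions. Throughout its life $n\ge(3/4)^3n_0-3$, so $\log N=O(\log n)$.

At most three structures exist at a time, and each holds a subset of the current $S$. Lemma 1.1 applies to these subsets with the dimension of $S$. Theorems 3.1–3.4 therefore give the claimed bounds. Finally, every leaf and every band entry is a current point, so no operation evaluates a distance to a previously deleted point. $\square$
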